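# Simulating the Ideal Editor with Limited Memory: The Exact High-Precision Frontier for Gaussian Edits

Claude

*Autonomous unpublished manuscript*

## Abstract

The ideal editor of Guo et al. (2025) is the smallest weight shift that realizes all edits at once. Their method, SimIE, tracks it sequentially by keeping a Gram matrix beside the weights. This paper determines how far that storage can be reduced and what the reduction costs. We consider one linear layer with independent standard Gaussian keys and value changes. The number of edits grows in proportion to the key dimension, and the error tolerance tends to zero, however slowly. Everything carried between edits, including the shift, counts as memory. With fewer edits than key dimensions, we find the smallest asymptotic norm of an accurate shift as an explicit function of the memory budget. Above one threshold the ideal norm is attainable, below a second no accurate shift can be produced, and between them the optimum is attained by gradually freezing columns of the layer. Any editor, even a randomized one with unlimited computation, beats this frontier only with exponentially small probability. Once the edits outnumber the key dimensions by a constant factor, the memory needed for a near-minimal residual jumps to that of SimIE, with the same leading constant.

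## 1. Introduction

**Model editing** changes selected facts in a language model through a small modification of its weights (Meng et al., 2022; 2023). In **lifelong model editing**, the requests arrive one at a time, and each update must respect the earlier ones. The size of the accumulated shift matters, since its growth accompanies the loss of general abilities (Liu et al., 2026a;b).

Guo et al. (2025) gave this problem a precise target. Their **ideal editor** is the shift of least Frobenius norm that satisfies all requests, and SimIE approximates it by a recursion. For a layer with $d$ inputs and $n$ outputs, the recursion maintains a symmetric $d\times d$ matrix along with the $n\times d$ shift. In the output projections of common Transformer MLPs, this extra matrix has more free entries than the layer itself.

Streaming lower bounds do not say whether this storage is needed. Dagan et al. (2019) prove that regression with one output requires $\Omega(d^2)$ bits. In editing, however, $n$ is comparable to $d$, so the shift alone already has order $d^2$ entries, and the leading constant decides the matter. An editor may also save memory by accepting a larger shift. We therefore ask:

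*How close to the ideal editor can a lifelong editor come with a given amount of memory?*

We answer this question for one layer and $T$ independent standard Gaussian edits. We work in the limit $T/d\to\tau$ and $n/d\to\nu$, with tolerance $\varepsilon\to0$ and a total memory of $\mu d^2\log_2(1/\varepsilon)$ bits. In this setting, our contributions are the following.

1. For $\tau<1$, we prove that the squared norm per output of an accurate shift is asymptotically at least an explicit function $\Phi(\mu)$. Below an explicit budget, accuracy is impossible at any norm. Both bounds hold even against editors that need only succeed with probability $e^{-o(d)}$ (Section 3.1).
2. We construct an editor that attains $\Phi(\mu)$ by freezing columns on a schedule. Between the two thresholds, it is strictly better than simulating the ideal editor on any fixed set of columns (Sections 3.2 and 3.3).
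3. For $\tau>1$, we prove that the threshold for a near-minimal residual is $\mu=\nu+\frac12$, which is the storage of SimIE (Section 4).

## 2. Preliminaries

**Editing a key-value memory.** Edit $t$ asks the shift $S=W-W_0\in\mathbb R^{n\times d}$ to map a key $k_t$ to a value change $b_t$. Let $K=[k_1\mid\cdots\mid k_T]$ and $B=[b_1\mid\cdots\mid b_T]$. A subscript $:t$ selects the first $t$ columns. We write $\|\cdot\|$ for the operator norm and $\dagger$ for the Moore-Penrose inverse.

The ideal editor is $S^0=BK^\dagger$. SimIE maintains
$$P_t=K_{:t}K_{:t}^\top+\lambda I,\qquad S_t^\lambda=B_{:t}K_{:t}^\top P_t^{-1},$$
and $S_T^\lambda\to S^0$ as $\lambda\to0$. Under the key-value invariance assumption of Guo et al. (2025), the pair $(k_t,b_t)$ can be read from the base editing algorithm at step $t$. We give every editor this pair exactly.

**Editors with limited memory.** An $m$-bit editor starts from a fixed state, updates it by $\omega_t=f_t(\omega_{t-1},k_t,b_t)\in\{0,1\}^m$, and outputs $S=g(\omega_T)$. The maps are arbitrary measurable functions. They may depend on $W_0$, on the problem parameters, and on a random seed, all independent of the stream. Computation and scratch space within a step are free. Any stream-dependent information that survives a step is charged, including information held in the edited weights.

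**Accuracy and drift.** Let $R_{\min}=\min_{S'}\|S'K-B\|_{\mathrm F}^2$. A shift is **accurate** if
$$\|SK-B\|_{\mathrm F}^2\le R_{\min}+\varepsilon^2nT.$$
Its **drift** is $\|S\|_{\mathrm F}^2/n$. This is the mean squared change per output on a fresh isotropic key, so it measures the loss of locality.

## 3. Simulating the Ideal Editor with Limited Memory

Section 3.1 defines the frontier and states the lower bound. Section 3.2 presents the matching editor and counts its memory. Section 3.3 draws consequences for the ideal editor.

### 3.1. The memory–drift frontier

Two assumptions are in force throughout the paper.

**Assumption 3.1** (Gaussian edits). All entries of $K$ and $B$ are independent standard Gaussians.

**Assumption 3.2** (Proportional, high-precision limit). As $d\to\infty$, we have $n\ge1$, $n/d\to\nu\in[0,\infty)$, $T/d\to\tau\in(0,\infty)$, and $\varepsilon\to0$ at an arbitrary rate.

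Put $p=\log_2(1/\varepsilon)$. A sequence of editors has **budget** $\mu>0$ if $\limsup m/(d^2p)\le\mu$. Informally, it holds $\mu d^2$ numbers at the requested precision. This section treats the over-parameterized case $\tau<1$, in which $R_{\min}=0$ almost surely for large $d$.

**Definition 3.3** (Frontier). The two thresholds are
$$\mu_{\rm fit}=\max_{0\le s\le\tau}s(\tau+\nu-s),\qquad \mu_{\rm ideal}=\max_{0\le s\le\tau}s(1+\nu-s).$$
The width function is given by $w_\mu(0)=1$ and
$$w_\mu(s)=\min\Big\{1,\ \min_{0<u\le s}\Big(u+\frac\mu u\Big)-\nu\Big\}.$$
For $\mu>\mu_{\rm fit}$, the frontier is
$$\Phi(\mu)=\exp\left(\int_0^\tau\frac{\mathrm ds}{w_\mu(s)-s}\right)-1.\tag{1}$$

The width is continuous, and it is nonincreasing in $s$. The condition $\mu>\mu_{\rm fit}$ is equivalent to $w_\mu(\tau)>\tau$, so $\Phi$ is finite and continuous. Explicitly, $\mu_{\rm fit}$ equals $(\tau+\nu)^2/4$ if $\nu\le\tau$, and $\tau\nu$ otherwise.

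**Theorem 3.4** (Lower bound). *Suppose that Assumptions 3.1 and 3.2 hold with $\tau<1$. Consider any sequence of possibly randomized editors with budget $\mu$.*

*(a) If $\mu>\mu_{\rm fit}$ and $L<\Phi(\mu)$, the probability that the output is accurate and has drift at most $L$ is at most $e^{-\Omega(d)}$.*

*(b) If $\mu<\mu_{\rm fit}$, the probability that the output is accurate is at most $e^{-\Omega(d)}$, whatever its drift.*

The proof is in Appendix B.3, and the formula can be read as follows. After $t$ edits, an editor that can still move its shift in $r$ input directions must know that these directions annihilate the old keys. It must also know a shift that fits those keys. Together, these require $t(r+n)$ numbers. Each further edit uses up one direction, and a discarded direction cannot be recovered. Hence at most $(w_\mu(s)-s)d$ directions remain at time $sd$. Fitting a fresh edit within $r$ directions multiplies $1+\text{drift}$ by about $1+1/r$, and the product of these factors is (1).

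An arbitrary editor need not keep any subspace. The main step of the proof extracts one from the covariance of its final output, conditioned on the past and on success.

### 3.2. The proposed column-freezing editor

Algorithm 1 divides the stream into $J$ blocks with endpoints $t_j=\lfloor jT/J\rfloor$. At time $t_j$, the first $a_j$ columns of the shift are active, and the others are frozen for good. The widths $a_j$ follow the width function. The shift is held as $S=[AU^\top\mid F]$, where the $t_j$ orthonormal columns of $U$ approximately span the active parts of the old keys.

We write $K^{(a)}$ for the first $a$ rows of $K$. The editor uses a fine precision $\xi=\varepsilon/p$ and a coarse precision $\gamma=1/p$.

> **Algorithm 1** Column-freezing editor
>
> **Input:** widths $d=a_0\ge a_1\ge\cdots\ge a_J$. Initially $S=0$, with $U,A,F$ empty.
>
> **for** $j=0,\dots,J-1$ **do**
>
> 1. **Buffer.** Round edits $t_j+1,\dots,t_{j+1}$ entrywise to the nearest multiples of $\xi$, obtaining $\tilde K,\tilde B$.
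> 2. **Insert.** Set $Y=(I-UU^\top)\tilde K^{(a_j)}$ and $R=\tilde B-S\tilde K$. Let $\hat U$ be an orthonormal basis of the range of $[U\mid Y]$, and set $\hat A=(AU^\top+RY^\dagger)\hat U$.
> 3. **Freeze.** Split $\hat U$ into its first $a_{j+1}$ rows $U_1$ and the remaining rows $U_2$. Round $\hat AU_2^\top$ to $F'$ with Frobenius error at most $\gamma\sqrt n$. Set $F\leftarrow[F'\mid F]$ and $X=(\hat A-F'U_2)U_1^\dagger$.
> 4. **Store.** Choose the new $U$ from a fixed net so that $\|UU^\top-U_1U_1^\dagger\|\le\xi$. Round $XU$ to the new $A$ with Frobenius error at most $\xi\sqrt n$.
>
> **Output:** $S=[AU^\top\mid F]$.

Step 3 rounds the newly frozen columns coarsely and lets the remaining active columns cancel the rounding error. The frozen columns therefore occupy negligible memory, and the corresponding key coordinates can be forgotten.

**Theorem 3.5** (Matching editor). *Suppose that Assumptions 3.1 and 3.2 hold with $\tau<1$. Let $\mu>\mu_{\rm fit}$ and $L>\Phi(\mu)$. For a suitable constant $J$ and suitable widths, Algorithm 1 has budget $\mu$, and with probability $1-o(1)$ its output is accurate and has drift at most $L$.*

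**Cost analysis.** The range of $U$ costs $t_j(a_j-t_j)$ numbers, and $A$ costs $nt_j$. Their sum is the count $t(r+n)$ above, with $r=a_j-t_j$. The buffer adds $O(d^2/J)$ numbers, and $F$ adds $o(d^2p)$ bits. Appendix B.4 gives the proof, including all rounding errors.

### 3.3. Distance to the ideal editor

**Corollary 3.6.** *Suppose that Assumptions 3.1 and 3.2 hold with $\tau<1$.*

*(a) With probability $1-o(1)$, every accurate $S$ satisfies*
$$\frac{\|S-S^0\|_{\mathrm F}^2}{n}=\frac{\|S\|_{\mathrm F}^2}{n}-\frac{\tau}{1-\tau}+o(1).$$
*For $\mu>\mu_{\rm fit}$, the best asymptotic value of the left side among accurate editors is therefore $\Phi(\mu)-\tau/(1-\tau)$. It vanishes exactly when $\mu\ge\mu_{\rm ideal}$.*

*(b) Let $\mu_{\rm fit}<\mu<\mu_{\rm ideal}$. An accurate editor with budget $\mu$ that simulates the ideal editor on a fixed set of columns has asymptotic drift at least $\tau/(w_\mu(\tau)-\tau)$, which strictly exceeds $\Phi(\mu)$.*

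Part (b) shows that reducing the dimension once, at the start, is suboptimal. Early edits should use the full width, because little has to be remembered at that stage.

## 4. Beyond Over-parameterization

When $T>d$, the edits can no longer all be satisfied. Guo et al. (2025, Theorem 4.1) show that the residual of SimIE still approaches $R_{\min}$ as $\lambda\to0$. In this regime, its $nd+d(d+1)/2$ numbers cannot be reduced to leading order.

**Theorem 4.1.** *Suppose that Assumptions 3.1 and 3.2 hold with $\tau>1$. If $\mu<\nu+\frac12$, every sequence of possibly randomized editors with budget $\mu$ is accurate with probability $o(1)$. If $\mu>\nu+\frac12$, some sequence with budget $\mu$ is accurate with probability $1-o(1)$.*

The proof is in Appendix C. The threshold for accuracy is thus discontinuous at $\tau=1$. For $\nu\le1$, it jumps from $(1+\nu)^2/4$ to $\nu+\frac12$. While the edits are consistent, an editor only needs to know which directions they occupy. Once they conflict, it needs the whole Gram matrix.

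## 5. Numerical Illustration

This section evaluates the formulas above. It reports no experiments on language models.

**Layer shapes.** Table 1 applies the thresholds to the MLP output projections of three models studied by Guo et al. (2025). The last two columns take $\mu=\nu<1$, so that the editor holds as many numbers as the layer has entries. Since $s(1+\nu-s)-\nu=(s-\nu)(1-s)$, this budget reaches the ideal drift up to $\tau=\nu$. It permits accuracy until $\tau=2\sqrt\nu-\nu$.

*Table 1.* Leading-order thresholds. Storage is in millions of $p$-bit numbers.

| Model | $d$ | $n$ | SimIE: $nd+d^2/2$ | Ideal drift for all $\tau<1$: $(d+n)^2/4$ | Edits at ideal drift, $\mu=\nu$ | Accurate edits, $\mu=\nu$ |
|---|---|---|---|---|---|---|
| GPT2-XL | 6400 | 1600 | 30.7 | 16.0 | 1600 | 4800 |
| Llama-2 (7B) | 11008 | 4096 | 105.7 | 57.0 | 4096 | 9334 |
| Mistral (7B) | 14336 | 4096 | 161.5 | 84.9 | 4096 | 11230 |

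**A point on the frontier.** Take $\nu=1/4$ and $\tau=1/2$. The ideal drift is $1$, and the thresholds are $\mu_{\rm fit}=9/64$ and $\mu_{\rm ideal}=3/8$. For comparison, storing all edits takes budget $5/8$, and storing $(P_t,S_t^\lambda)$ takes $3/4$. At $\mu=1/4$,
$$\Phi(1/4)=\exp\left(\int_0^{1/4}\frac{\mathrm ds}{1-s}+\int_{1/4}^{1/2}\frac{4s\,\mathrm ds}{1-s}\right)-1=\frac{27}{4e}-1\approx1.48.$$
The best fixed set of columns gives drift $2$.

## 6. Conclusion

For Gaussian edits of one layer in the proportional, high-precision limit, we have determined how far the storage of SimIE can be improved. When $\tau<1$, memory can be exchanged for drift along the curve (1), and column freezing makes the best possible exchange. When $\tau>1$, the storage of SimIE is already optimal to leading order.

## Impact Statement

This work is theoretical. It may inform the design of editors with smaller storage, and we see no risks beyond those of model editing in general.

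## A. Additional discussions

### A.1. Related work

**Lifelong model editing.** Guo et al. (2025), Wang et al. (2026), and Liu et al. (2026a) give recursions that track a batch least-squares editor. Liu et al. (2026a;b) analyze the growth of the weights under particular update rules. Theorem 3.4 instead applies to every rule with a given memory. The insertion step of Algorithm 1 is the known orthogonal-projection update (Zeng et al., 2019; Min et al., 2022), and keeping only the solution set is the principle of the ideal continual learner (Peng et al., 2023). Our additions are the freezing step, its schedule, and the proof that it is optimal.

**Memory lower bounds.** The closest result is the $\Omega(d^2)$ bound of Dagan et al. (2019) for approximate null vectors and for square linear systems with one output. It holds at a small constant error and also excludes all but exponentially small success probability. It does not give a leading constant or a trade-off with the norm.

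Xu (2026) determines, within logarithmic factors, the memory needed for one rank- and norm-constrained protective update after a history has been compressed. Our frontier depends on the compression being repeated throughout the stream. Clarkson & Woodruff (2009) treat regression under entrywise updates, and Chen et al. (2022) treat continual PAC learning. Sharan et al. (2019) and OpenAI (2026) trade memory against additional samples, whereas an editor must satisfy the particular requests it has received.

**Proof techniques.** The principle that many vectors orthogonal to a random matrix require much memory appears in Dagan et al. (2019) and in the orthogonal vector game of Marsden et al. (2022). Lemma B.3 is a version with the sharp constant. Replicating inputs and applying Jensen's inequality is a standard device, also used by Xu (2026). Lemma B.1 is a form of the classical formula for the expected determinant of a scatter matrix (van der Vaart, 1965).

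### A.2. Limitations

Real keys are not Gaussian, and they can often be recomputed from short texts. Our bounds concern editors that receive incompressible key-value pairs. Gaussian keys with a known invertible covariance $\Sigma_0$ are covered by whitening, with drift $\operatorname{tr}(S\Sigma_0S^\top)/n$.

We do not determine the frontier at a fixed tolerance, at $\tau=1$, or exactly at the accuracy thresholds. Weights stored with many more than $p$ bits are charged accordingly, so Table 1 is not a prediction for a particular floating-point format. Finally, Algorithm 1 rounds using nets, and we make no claim about its running time.

## B. Further details on Section 3

Constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on parameters that stay fixed as $d\to\infty$, such as $\tau,\nu,\mu$ and $J$.

### B.1. Standard facts

Let $\Gamma$ be an $r\times h$ standard Gaussian matrix, and let $v>0$.

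**(F1)** With probability at least $1-2e^{-v^2/2}$, we have $\|\Gamma\|\le\sqrt r+\sqrt h+v$ and, if $r\ge h$, also $\sigma_{\min}(\Gamma)\ge\sqrt r-\sqrt h-v$ (Davidson & Szarek, 2001, Theorem II.13).

**(F2)** For a fixed matrix $X$, with probability at least $1-2e^{-v^2/2}$,
$$(\sqrt h-1-v)\|X\|_{\mathrm F}\le\|X\Gamma\|_{\mathrm F}\le(\sqrt h+v)\|X\|_{\mathrm F}.$$
This is Gaussian concentration. The middle term is $\|X\|_{\mathrm F}$-Lipschitz in $\Gamma$, has second moment $h\|X\|_{\mathrm F}^2$, and has variance at most $\|X\|_{\mathrm F}^2$.

**(F3)** Suppose that $r/d\to\rho$ and $h/d\to\theta\in(0,\rho)$. Let $R$ be independent of $\Gamma$, with $h$ independent $N(0,\Lambda)$ columns. Then, uniformly in $\Lambda\ne0$,
$$\|R\Gamma^\dagger\|_{\mathrm F}^2/\operatorname{tr}\Lambda\to\theta/(\rho-\theta)\quad\text{in probability}.$$
Indeed, given $\Gamma$, the ratio has mean $\operatorname{tr}(\Gamma^\top\Gamma)^{-1}$ and variance at most $2h/\sigma_{\min}(\Gamma)^4$. The variance tends to zero by (F1). Each diagonal entry of $(\Gamma^\top\Gamma)^{-1}$ has law $1/\chi^2_{r-h+1}$, so the trace tends to $\theta/(\rho-\theta)$ in $L^1$.

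**(F4)** A Gaussian vector $g$ with any mean and covariance $\Lambda$ satisfies $\mathbb E e^{-a\|g\|^2}\le\det(I+2a\Lambda)^{-1/2}$ for $a>0$. Hence
$$\mathbb P(\|g\|^2\le b)\le e^{ab}\det(I+2a\Lambda)^{-1/2}.$$
For $\Lambda\ne0$, taking $b=\kappa\operatorname{tr}\Lambda$ and $a=1/b$ gives $\mathbb P(\|g\|^2\le\kappa\operatorname{tr}\Lambda)\le2\sqrt\kappa$.

**(F5)** A ball of radius $b$ in an $N$-dimensional normed space has a $\delta$-net with at most $(1+2b/\delta)^N$ points. For $0<\delta<1$, the rank-$t$ orthogonal projectors on $\mathbb R^a$ have an operator-norm $\delta$-net of at most $(C/\delta)^{t(a-t)}$ such projectors, where $C$ is absolute (Szarek, 1982).

**(F6)** An $r\times h$ matrix with independent centered entries in $[-\delta,\delta]$ has operator norm at most $C\delta(\sqrt r+\sqrt h+v)$ with probability at least $1-2e^{-v^2}$, where $C$ is absolute (Vershynin, 2018, Theorem 4.4.5).

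**Lemma B.1.** *If $A_1,\dots,A_D$ are i.i.d. bounded positive semidefinite $D\times D$ matrices, then*
$$\det(\mathbb EA_1)\le e^D\,\mathbb E\det\Big(\frac1D\sum_iA_i\Big).$$

*Proof.* Decompose each $A_i$ into positive semidefinite matrices of rank one. By Cauchy–Binet, $\det(\sum_ic_iA_i)$ is a polynomial in $c$ with nonnegative coefficients. Thus $\det(\sum_iA_i)$ is at least the coefficient of $c_1\cdots c_D$. This coefficient is linear in each $A_i$. By independence, its mean is the corresponding coefficient of $\det((\sum_ic_i)\mathbb EA_1)$, namely $D!\det(\mathbb EA_1)$. Finally, $D!/D^D\ge e^{-D}$. □

### B.2. From bits to directions

Put
$$D=d+n,\qquad Z=\begin{bmatrix}K\\-B\end{bmatrix},\qquad\Theta=[S\mid I_n].$$
Then $Z$ is standard Gaussian, $\Theta Z=SK-B$, and $\|\Theta\|_{\mathrm F}^2=n+\|S\|_{\mathrm F}^2$.

In this subsection, $\tau<1$ and the editors are deterministic with budget $\mu$. Let $\mathcal E$ be an event on which the output is accurate, and suppose that $\mathbb P(\mathcal E)=e^{-o(d)}$. Write $\mathbb Q=\mathbb P(\cdot\mid\mathcal E)$. Any event of $\mathbb P$-probability $e^{-\Omega(d)}$ has $\mathbb Q$-probability $o(1)$. We always apply the Gaussian facts under $\mathbb P$ and transfer them to $\mathbb Q$ in this way.

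**Definition B.2.** A *flat of rank $r$* is a set $\mathcal F=\{S_*+\Delta:\Delta\Pi=\Delta\}$, where $S_*\in\mathbb R^{n\times d}$ and $\Pi$ is a rank-$r$ orthogonal projector on $\mathbb R^d$. The Frobenius distance from $S$ to $\mathcal F$ is $\|(S-S_*)(I-\Pi)\|_{\mathrm F}$.

The output is *$\rho$-confined at time $t$* if there are a deterministic sequence $\eta\to0$ and a flat $\mathcal F$ determined by $Z_{:t}$ such that, with $\mathbb Q$-probability $1-o(1)$,
$$\operatorname{rank}\mathcal F\le(\rho+\eta)d\quad\text{and}\quad\operatorname{dist}(S,\mathcal F)\le\eta\sqrt n.$$

Here $S$ is always the final output. It is $1$-confined at time $0$, and it is never $\rho$-confined for $\rho<0$.

**Lemma B.3.** *If $t\le T$ and $t/d\to s>0$, the output is $(\mu/s-\nu)$-confined at time $t$.*

*Proof.* Write $x=Z_{:t}$ for the past and $y$ for the remaining columns. Let $q(x)=\mathbb P(\mathcal E\mid x)$. Whenever $q(x)>0$, define
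$$G(x)=\mathbb E_{\mathbb Q}[\Theta^\top\Theta\mid x].$$
This is finite because the editor has finitely many outputs. Set $\beta=d/(\varepsilon^2n)$.

We first bound $\det(I+\beta G(x))$ from above. Let $\Theta(\omega,y)$ be the augmented output when the editor has state $\omega$ at time $t$ and then reads $y$. For independent Gaussian futures $\mathbf y=(y_1,\dots,y_D)$, put
$$\hat G(\omega,\mathbf y)=\frac1D\sum_{i=1}^D\Theta(\omega,y_i)^\top\Theta(\omega,y_i).$$
Apply Lemma B.1 to $D$ independent copies of $I+\beta\Theta^\top\Theta$ under $\mathbb Q(\cdot\mid x)$. Then apply Jensen's inequality with exponent $t/2\ge1$. Writing the conditioning on success explicitly gives
$$q(x)^D\det(I+\beta G(x))^{t/2}\le e^{Dt/2}\,\mathbb E_{\mathbf y}\Big[\det\big(I+\beta\hat G(\omega_t(x),\mathbf y)\big)^{t/2}\prod_{i=1}^D\mathbf 1\{(x,y_i)\in\mathcal E\}\Big].$$
If all the indicators equal one, accuracy implies $\operatorname{tr}(x^\top\hat Gx)\le\varepsilon^2nT=dT/\beta$. The right side is therefore at most
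$$e^{Dt/2}\sum_{\omega\in\{0,1\}^m}\mathbb E_{\mathbf y}\Big[\det\big(I+\beta\hat G(\omega,\mathbf y)\big)^{t/2}\,\mathbf 1\big\{\operatorname{tr}(x^\top\hat G(\omega,\mathbf y)x)\le dT/\beta\big\}\Big].$$
For fixed $\omega$ and $\mathbf y$, the matrix $\hat G$ does not depend on $x$. By (F4) with $a=\beta/2$, the last event has probability at most $e^{dT/2}\det(I+\beta\hat G)^{-t/2}$ over $x$. The determinants cancel, leaving
$$\mathbb E_x\big[q(x)^D\det(I+\beta G(x))^{t/2}\big]\le2^me^{DT},$$
where the integrand is zero if $q(x)=0$.

By Markov's inequality, the integrand exceeds $2^me^{DT+d}$ with $\mathbb P$-probability at most $e^{-d}$. Also, $\mathbb Q(q(x)<e^{-d})\le e^{-d}/\mathbb P(\mathcal E)=o(1)$. Thus, with $\mathbb Q$-probability $1-o(1)$,
$$\frac t2\log_2\det(I+\beta G(x))\le m+O(d^2).\tag{2}$$

We next bound the determinant from below. Let $\bar S=\mathbb E_{\mathbb Q}[S\mid x]$ and $\Sigma=\mathbb E_{\mathbb Q}[(S-\bar S)^\top(S-\bar S)\mid x]$, so that
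$$G(x)=\begin{bmatrix}\bar S^\top\bar S+\Sigma&\bar S^\top\\\bar S&I_n\end{bmatrix}.$$
Taking a Schur complement gives
$$\det(I+\beta G(x))=(1+\beta)^n\det\Big(I+\beta\Sigma+\frac\beta{1+\beta}\bar S^\top\bar S\Big)\ge\beta^n\det(I+\beta\Sigma).$$
Let $\Pi$ project onto the eigenvectors of $\Sigma$ with eigenvalues above $n/(dp^3)$, and let $r$ be its rank. Each of these eigenvalues contributes a factor of at least $1/(\varepsilon^2p^3)$. For large $d$, we also have $\beta\ge1/(\varepsilon^2p^3)$. Substituting into (2) yields
$$t(n+r)\Big(p-\frac32\log_2p\Big)\le m+O(d^2).$$
Since $p\to\infty$, this gives $r\le(\mu/s-\nu+o(1))d$.

The remaining eigenvalues sum to at most $n/p^3$, so $\mathbb E_{\mathbb Q}\|(S-\bar S)(I-\Pi)\|_{\mathrm F}^2\le n/p^3$. By Markov's inequality, $S$ is within $\sqrt n/p$ of the flat defined by $(\bar S,\Pi)$ with $\mathbb Q$-probability at least $1-1/p$. □

**Lemma B.4.** *Suppose that the output is $\rho$-confined at time $t$, with $\rho\le1$. Let $t<t'\le T$ and $(t'-t)/d\to\theta>0$. Then $\theta\le\rho$. If $\theta<\rho$, the output is $(\rho-\theta)$-confined at time $t'$.*

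*Proof.* Enlarge the flat if its rank is too small, and replace it arbitrarily on the exceptional event where its rank is too large. We may then assume that it has a deterministic rank $r$ with $r/d\to\rho$. Write its projector as $VV^\top$, where $V$ has $r$ orthonormal columns.

Let $K',B'$ hold the next $h=t'-t$ edits. Given the past, $\Gamma=V^\top K'$ is standard Gaussian. With $A=(S-S_*)V$, confinement says that $\|S-S_*-AV^\top\|_{\mathrm F}=o(\sqrt n)$. By (F1), $\|K'\|=O(\sqrt d)$. Together with accuracy, these imply that
$$E:=A\Gamma+S_*K'-B'\quad\text{satisfies}\quad\|E\|_{\mathrm F}=o(\sqrt{nd})\tag{3}$$
with $\mathbb Q$-probability $1-o(1)$.

Suppose that $\theta>\rho$. Choose a matrix $N$ with $h-r$ orthonormal columns in $\ker\Gamma$, as a function of the past and $K'$. Given these, $EN=S_*K'N-B'N$ is Gaussian with identity covariance in dimension $n(h-r)=\Omega(nd)$. By (F4) with $a=1/2$, the event (3) has $\mathbb P$-probability at most $e^{o(nd)}2^{-n(h-r)/2}=e^{-\Omega(d)}$. This is a contradiction.

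Now suppose that $\theta<\rho$. By (F1), $\sigma_{\min}(\Gamma)=\Omega(\sqrt d)$ outside probability $e^{-\Omega(d)}$. The set $\mathcal F'=\{S'\in\mathcal F:S'K'=B'\}$ is almost surely a flat of rank $r-h$, and it is determined by $Z_{:t'}$. It contains $S_*+(A-E\Gamma^\dagger)V^\top$, which is within $o(\sqrt n)$ of $S$ by (3). □

### B.3. Proof of Theorem 3.4

Suppose that either part fails. Then the corresponding success event $\mathcal E$ has probability $e^{-o(d)}$ along a subsequence. For each $d$ in it, fix a seed whose success probability is at least the average. This puts us in the setting of Appendix B.2.

**Part (b).** Since $\mu<\mu_{\rm fit}$, there is an $s\in(0,\tau)$ with $\mu/s-\nu<\tau-s$. By Lemma B.3, the output is $(\mu/s-\nu)$-confined at time $\lfloor sd\rfloor$. This contradicts Lemma B.4 with $t'=T$.

**Part (a).** Fix an integer $J$, and put
$$\theta=\tau/J,\qquad s_j=j\theta,\qquad t_j=\lfloor jT/J\rfloor,\qquad\rho_j=w_\mu(s_j)-s_j.$$
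Each $\rho_j$ is at least $w_\mu(\tau)-\tau>0$.

We claim that the output is $\rho_j$-confined at time $t_j$. This is clear for $j=0$. If $j>0$ and $w_\mu(s_j)=1$, apply Lemma B.4 from time $0$. Otherwise, $w_\mu(s_j)=u+\mu/u-\nu<1$ for some $u\in(0,s_j]$. If $u=s_j$, the claim is Lemma B.3. If $u<s_j$, Lemma B.3 gives $(w_\mu(s_j)-u)$-confinement at time $\lfloor ud\rfloor$, and Lemma B.4 subtracts $s_j-u$.

Let $\mathcal F_j$ be the resulting flats, with projectors $\Pi_j$ and a common sequence $\eta\to0$. Define
$$\mathcal C_j=\Big\{[S'\mid I_n]:\ \|S'K_{:t_j}-B_{:t_j}\|_{\mathrm F}\le\varepsilon\sqrt{nT},\ \ \operatorname{dist}(S',\mathcal F_i)\le\eta\sqrt n\ \text{ for all }i\le j\Big\}.$$
These sets are closed, convex and decreasing in $j$, and $\mathcal C_j$ is determined by $Z_{:t_j}$. With $\mathbb Q$-probability $1-o(1)$, we have $\Theta\in\mathcal C_J$ and all the rank bounds hold.

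When $\mathcal C_j$ is nonempty, let $\Theta_j$ be its point of least Frobenius norm. Then $\|\Theta_j\|_{\mathrm F}^2\ge n$. For a given $j<J$, write $\Theta_{j+1}-\Theta_j=[\Delta\mid0]$. Since $\Theta_{j+1}\in\mathcal C_j$, the minimality of $\Theta_j$ gives $\langle\Theta_j,\Theta_{j+1}-\Theta_j\rangle\ge0$. Hence
$$\|\Theta_{j+1}\|_{\mathrm F}^2\ge\|\Theta_j\|_{\mathrm F}^2+\|\Delta\|_{\mathrm F}^2.\tag{4}$$
Both shifts are close to $\mathcal F_j$, so $\|\Delta(I-\Pi_j)\|_{\mathrm F}\le2\eta\sqrt n$.

Let $Z'$ hold columns $t_j+1,\dots,t_{j+1}$ of $Z$, and let $K'$ be its key part. Under $\mathbb P$, it is independent of $Z_{:t_j}$, which determines $\Theta_j$ and $\Pi_j$. Fix $0<\zeta<\sqrt\theta/2$. By (F1) and (F2), outside an event of $\mathbb P$-probability $e^{-\Omega(d)}$, the following hold whenever $\mathcal C_j\ne\emptyset$ and $\Pi_j$ obeys its rank bound:
$$\|\Theta_jZ'\|_{\mathrm F}\ge(\sqrt\theta-\zeta)\sqrt d\,\|\Theta_j\|_{\mathrm F},\qquad\|\Pi_jK'\|\le(\sqrt{\rho_j}+\sqrt\theta+\zeta)\sqrt d,\qquad\|K'\|\le3\sqrt d.$$
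The identity $\Theta_jZ'=\Theta_{j+1}Z'-\Delta(I-\Pi_j)K'-\Delta\Pi_jK'$ now gives
$$(\sqrt\theta-\zeta)\sqrt d\,\|\Theta_j\|_{\mathrm F}\le\varepsilon\sqrt{nT}+6\eta\sqrt{nd}+(\sqrt{\rho_j}+\sqrt\theta+\zeta)\sqrt d\,\|\Delta\|_{\mathrm F}.$$
For large $d$, the first two terms on the right sum to at most $\zeta\sqrt d\,\|\Theta_j\|_{\mathrm F}$. Substitute the resulting lower bound on $\|\Delta\|_{\mathrm F}$ into (4), and multiply over $j$. With positive $\mathbb Q$-probability,
$$1+L\ge\frac{\|\Theta\|_{\mathrm F}^2}n\ge\frac{\|\Theta_J\|_{\mathrm F}^2}n\ge\prod_{j=0}^{J-1}\left(1+\frac{(\sqrt\theta-2\zeta)^2}{(\sqrt{\rho_j}+\sqrt\theta+\zeta)^2}\right).$$
The two outer quantities are constants, so we may let $\zeta\to0$. The logarithm of the product becomes $\sum_j\theta/\rho_j+O(J^{-1/2})$, with an implied constant independent of $J$. Letting $J\to\infty$ gives $1+L\ge1+\Phi(\mu)$, a contradiction. □

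### B.4. Proof of Theorem 3.5

**Parameters.** By continuity, choose $\mu'\in(\mu_{\rm fit},\mu)$ with $\Phi(\mu')<L$. Put $\theta=\tau/J$, $s_j=j\theta$, and
$$a_j=\lfloor w_{\mu'}(s_j)d\rfloor,\qquad\rho_j=w_{\mu'}(s_j)-s_j.$$
Monotonicity gives $\rho_j-\theta\ge\rho_{j+1}\ge w_{\mu'}(\tau)-\tau>0$. The product $\prod_{j<J}\rho_j/(\rho_j-\theta)$ therefore tends to $1+\Phi(\mu')$ as $J\to\infty$. Fix $J$ so that this product is less than $1+L$ and $\mu'+\theta(1+\nu)\le\mu$.

We show by induction on $j$ that, with probability $1-o(1)$, the state at time $t_j$ satisfies
$$\|(I-UU^\top)K_{:t_j}^{(a_j)}\|=O(\xi\sqrt d),\tag{5}$$
$$\|SK_{:t_j}-B_{:t_j}\|_{\mathrm F}=O(\xi\sqrt{nd}),\tag{6}$$
$$1+\frac{\|S\|_{\mathrm F}^2}n=\prod_{i<j}\frac{\rho_i}{\rho_i-\theta}+o(1).\tag{7}$$
These hold at $j=0$. At $j=J$, they give accuracy and the drift bound, because $\xi=o(\varepsilon)$. Each estimate below holds with probability $1-o(1)$, and only a constant number of them are used. In particular, $\|K\|=O(\sqrt d)$.

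**Buffer.** Let $K',B'$ be the unrounded block, with $h$ columns. The rounding errors are independent, symmetric and at most $\xi/2$ in absolute value. Hence $\|\tilde B-B'\|_{\mathrm F}=O(\xi\sqrt{nd})$, and (F6) gives $\|\tilde K-K'\|=O(\xi\sqrt d)$.

**Insert.** Let $Y_0,R_0$ be the matrices $Y,R$ formed from the unrounded block. Let $V$ be an orthonormal basis of the complement of the range of $U$ in $\mathbb R^{a_j}$. Given the past, $Y_0=V\Gamma$, where $\Gamma=V^\top K'^{(a_j)}$ is standard Gaussian of size $(a_j-t_j)\times h$.

The matrix $R_0$ involves only $B'$, $U^\top K'^{(a_j)}$ and the frozen rows of $K'$. It is therefore independent of $\Gamma$, and its columns are independent $N(0,I+SS^\top)$. By (F3),
$$\|R_0Y_0^\dagger\|_{\mathrm F}^2=(n+\|S\|_{\mathrm F}^2)\Big(\frac\theta{\rho_j-\theta}+o(1)\Big).$$
By (F1) and (F2), all singular values of $Y_0$ have order $\sqrt d$, and $\|R_0\|_{\mathrm F}=O(\sqrt{nd})$. The buffer estimates give $\|Y-Y_0\|=O(\xi\sqrt d)$ and $\|R-R_0\|_{\mathrm F}=O(\xi\sqrt{nd})$. From $Y^\dagger=(Y^\top Y)^{-1}Y^\top$, we obtain $\|Y^\dagger-Y_0^\dagger\|=O(\xi/\sqrt d)$. Consequently,
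$$\|RY^\dagger-R_0Y_0^\dagger\|_{\mathrm F}=O(\xi\sqrt n).$$

The new active part is $\hat A\hat U^\top=AU^\top+RY^\dagger$. Since $Y^\dagger U=0$, its two terms are orthogonal. This gives (7) for $j+1$.

Since $Y^\dagger\tilde K^{(a_j)}=I$, the new shift fits the rounded block exactly. Its residual on the true block is thus $O(\xi\sqrt{nd})$. Its residual on the old edits changes by $RY^\dagger(I-UU^\top)K_{:t_j}^{(a_j)}$, whose Frobenius norm is $O(\xi\sqrt{nd})$ by (5). This gives (6) for $j+1$.

The range of $\hat U$ contains those of $U$ and $\tilde K^{(a_j)}$. Writing $\hat K=K_{:t_{j+1}}^{(a_j)}$, we obtain
$$\|(I-\hat U\hat U^\top)\hat K\|=O(\xi\sqrt d).\tag{8}$$

**Freeze.** Let $K_1=K_{:t_{j+1}}^{(a_{j+1})}$. The first $a_{j+1}$ rows of (8) give
$$\|K_1-U_1\hat U^\top\hat K\|=O(\xi\sqrt d).\tag{9}$$
As $a_{j+1}-t_{j+1}=\Omega(d)$, (F1) gives $\sigma_{\min}(K_1)=\Omega(\sqrt d)$. Also, $\sigma_{\min}(U_1\hat U^\top\hat K)\le\sigma_{\min}(U_1)\|\hat K\|$. Hence $\sigma_{\min}(U_1)=\Omega(1)$.

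Put $E=\hat AU_2^\top-F'$. From $U_1^\top U_1+U_2^\top U_2=I$, we find $X=\hat AU_1^\top+EU_2U_1^\dagger$. The first $a_j$ columns of the shift therefore change by
$$N=[X\mid F']-\hat A\hat U^\top=[EU_2U_1^\dagger\mid-E].$$
We have $\|N\|_{\mathrm F}=O(\gamma\sqrt n)=o(\sqrt n)$, which preserves (7). Moreover, $N\hat U=0$. Thus $N\hat K=N(I-\hat U\hat U^\top)\hat K$, and (8) shows that (6) is preserved.

**Store.** The rows of $X$ lie in the range of $U_1$, so the new $A$ and $U$ satisfy
$$\|AU^\top-X\|_{\mathrm F}\le\xi\sqrt n+\xi\|X\|_{\mathrm F}=O(\xi\sqrt n).$$
This preserves (6) and (7). Equation (9) and the choice of $U$ give (5), completing the induction.

**Memory.** On the events above, the matrices rounded to $A$ and $F'$ have Frobenius norm at most $C\sqrt n$, for a constant $C$ fixed in advance. With probability $1-o(1)$, each buffered pair has Euclidean norm at most $3\sqrt D$. If one of these bounds or a required rank condition fails, the editor enters a failure state and outputs zero.

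By (F5), the pair $(U,A)$ takes at most $t_j(a_j-t_j+n)(1+o(1))p$ bits. This is at most $(\mu'+o(1))d^2p$, because $s(w_{\mu'}(s)-s+\nu)\le\mu'$. The frozen blocks together take $nd\log_2(1+2C/\gamma)+O(1)=o(d^2p)$ bits. A volume comparison shows that a ball of radius $3\sqrt D$ contains $O(1/\xi)^D$ points of $\xi\mathbb Z^D$. The buffer therefore takes at most $(\theta(1+\nu)+o(1))d^2p$ bits. The total is within budget $\mu$. □

### B.5. Proof of Corollary 3.6

**Part (a).** By (F3), $\|S^0\|_{\mathrm F}^2/n\to\tau/(1-\tau)$ in probability. Write
$$S-S^0=E+S(I-KK^\dagger),\qquad E=(SK-B)K^\dagger.$$
For accurate $S$, (F1) gives $\|E\|_{\mathrm F}=O(\varepsilon\sqrt n)$. The second term is orthogonal to $S^0$, so
$$\|S\|_{\mathrm F}^2-\|S-S^0\|_{\mathrm F}^2=\|S^0\|_{\mathrm F}^2+2\langle S^0,E\rangle=\|S^0\|_{\mathrm F}^2+o(n).$$
Theorems 3.4 and 3.5 give the optimal value. Finally, $\Phi(\mu)=\tau/(1-\tau)$ exactly when $w_\mu\equiv1$ on $[0,\tau]$, which is equivalent to $\mu\ge\mu_{\rm ideal}$.

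**Part (b).** Suppose that the fixed set has $(w+o(1))d$ columns. By (F3) and monotonicity in the set of columns, accuracy with bounded drift requires $w>\tau$. The restricted ideal editor then has asymptotic drift $\tau/(w-\tau)$. Applying Theorem 3.4 and part (a) to this narrower layer shows that simulating it requires $\mu\ge\max_{s\le\tau}s(w+\nu-s)$. Hence $w\le w_\mu(\tau)$.

Replacing $w_\mu(s)$ by the constant $w_\mu(\tau)$ in (1) gives $\tau/(w_\mu(\tau)-\tau)$. This strictly increases the integral, since $w_\mu(s)=1>w_\mu(\tau)$ near zero. □

## C. Proof of Theorem 4.1

### C.1. Lower bound

Suppose that, along a subsequence, the editor is accurate with probability at least $2\alpha$ for a constant $\alpha>0$. As before, fix its seed. Choose $s\in(1,\tau)$ and put $t=\lfloor sd\rfloor$. Split $Z$ into the past $x=Z_{:t}$ and the future $y$, which holds the edits $K',B'$. Define
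$$H(x)=K_{:t}K_{:t}^\top,\qquad M(x)=B_{:t}K_{:t}^\top.$$
By (F1), there are constants $c,C>0$ such that $H(x)\succeq cdI$ and $\|x\|,\|y\|\le C\sqrt d$ with probability $1-o(1)$. Call $x$ *good* if it satisfies its two bounds and the editor succeeds with conditional probability at least $\alpha$. Good pasts have probability at least $\alpha-o(1)$.

**Pasts with many common successful futures are close.** Let $x,\tilde x$ be good pasts that lead to the same state. Suppose that both succeed on a set of futures of probability at least $\alpha^2/2$. Write $H,M$ and $\tilde H,\tilde M$ for their statistics, and put $\delta H=H-\tilde H$ and $\delta M=M-\tilde M$. We claim that
$$\|\delta H\|_{\mathrm F}+\|\delta M\|_{\mathrm F}=O(\varepsilon d^{3/2}).\tag{10}$$

Consider a common successful future with $\|y\|\le C\sqrt d$. The two streams give the same output $S$. Let $S^0,\tilde S^0$ be their least-squares solutions. Accuracy on the first stream means that $\|(S-S^0)K\|_{\mathrm F}\le\varepsilon\sqrt{nT}$, so $\|S-S^0\|_{\mathrm F}=O(\varepsilon\sqrt n)$. The same holds for $\tilde S^0$. Subtracting the two normal equations gives
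$$\|S^0\delta H-\delta M\|_{\mathrm F}=\|(\tilde S^0-S^0)(\tilde H+K'K'^\top)\|_{\mathrm F}=O(\varepsilon d\sqrt n).\tag{11}$$

On the other hand, $S^0=(M+B'K'^\top)(H+K'K'^\top)^{-1}$. For a random future and given $K'$, the matrix $S^0\delta H-\delta M$ is Gaussian, and its covariance has trace
$$n\|K'^\top(H+K'K'^\top)^{-1}\delta H\|_{\mathrm F}^2=n\|(I+K'^\top H^{-1}K')^{-1}K'^\top H^{-1}\delta H\|_{\mathrm F}^2.$$
With probability $1-o(1)$, uniformly in the two pasts, $\|I+K'^\top H^{-1}K'\|=O(1)$ and, by (F2),
$$\|K'^\top H^{-1}\delta H\|_{\mathrm F}^2\ge\tfrac14(T-t)\|H^{-1}\delta H\|_{\mathrm F}^2=\Omega(\|\delta H\|_{\mathrm F}^2/d).$$
Apply (F4) with $2\sqrt\kappa=\alpha^2/4$. Outside probability $\alpha^2/4+o(1)$, we obtain
$$\|S^0\delta H-\delta M\|_{\mathrm F}^2=\Omega(n\|\delta H\|_{\mathrm F}^2/d).$$
Some future therefore satisfies both this estimate and (11), which gives $\|\delta H\|_{\mathrm F}=O(\varepsilon d^{3/2})$. For that future, $\|S^0\|\le\|B\|\|K^\dagger\|=O(1)$, so (11) also bounds $\delta M$. This proves (10).

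**Each state serves only a few balls.** Put $\ell=\lceil2/\alpha\rceil$. Among $\ell$ events of probability at least $\alpha$, some two intersect in probability at least $\alpha^2/2$. Indeed, if their probabilities sum to $b\ge\ell\alpha\ge2$, then Cauchy–Schwarz bounds the sum of the intersection probabilities over ordered distinct pairs below by $b^2-b\ge\ell^2\alpha^2/2$.

Thus any $\ell$ good pasts with a common state include a pair satisfying (10). By taking a maximal separated subset, we can cover the statistics $(H,M)$ of all good pasts with a given state by at most $\ell$ Frobenius balls of radius $O(\varepsilon d^{3/2})$.

**Each ball has small probability.** Let $v(x)$ list the entries of $H$ strictly below the diagonal and all entries of $M$. Its dimension is $N=d(d-1)/2+nd$. Expose the rows of $K_{:t}$ one at a time, followed by those of $B_{:t}$.

Conditionally on the exposed rows, the inner products of a new row with the earlier key rows are Gaussian. Their covariance is a leading principal submatrix of $H$, and it is determined by the exposed rows. For a good past, every such submatrix is at least $cdI$. Integrating the rows in reverse order shows that the measure $\mathbb P(v(x)\in\cdot\,,\ x\text{ good})$ has density at most $(2\pi cd)^{-N/2}$.

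A Euclidean ball of radius $b$ in $\mathbb R^N$ has volume at most $(2\pi eb^2/N)^{N/2}$. Since $N=\Omega(d^2)$, each covering ball carries probability at most $(C'\varepsilon)^N$ of good pasts, for a constant $C'$. Summing over states and balls gives
$$\alpha-o(1)\le2^m\ell\,(C'\varepsilon)^N.$$
Hence $m\ge Np-O(d^2)$, which forces $\mu\ge\nu+\frac12$. □

### C.2. Upper bound

Use the buffer of Algorithm 1, with $J$ so large that $\nu+\frac12+\tau(1+\nu)/J\le\mu$. Maintain approximations $\hat H,\hat M$ of $K_{:t}K_{:t}^\top$ and $B_{:t}K_{:t}^\top$. These statistics are the state of SimIE in other coordinates, since they equal $P_t-\lambda I$ and $S_t^\lambda P_t$.

At the end of each block, add the buffered contributions. Round $\hat H$ to operator-norm accuracy $\xi d$ within the symmetric matrices of norm $O(d)$. Round $\hat M$ to Frobenius accuracy $\xi d\sqrt n$ within a ball of radius $O(d\sqrt n)$. These ranges suffice with probability $1-o(1)$, and otherwise the editor outputs zero. By (F5), the two matrices take $(\nu+\frac12+o(1))d^2p$ bits, so the budget is respected.

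The buffer estimates of Appendix B.4 show that, with probability $1-o(1)$, the final errors satisfy
$$\|\hat H-KK^\top\|=O(\xi d),\qquad\|\hat M-BK^\top\|_{\mathrm F}=O(\xi d\sqrt n).$$
By (F1), the smallest eigenvalue of $KK^\top$ is $\Omega(d)$. The output $S=\hat M\hat H^{-1}$ therefore satisfies $\|S-S^0\|_{\mathrm F}=O(\xi\sqrt n)$. Its excess residual is $\|(S-S^0)K\|_{\mathrm F}^2=O(\xi^2nd)=o(\varepsilon^2nT)$. □
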